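# A short proof that testing $(j,k,l)$-sparsity is hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $(j,k,l)$-sparse multigraph, no set $X$ of at least $j$ vertices induces more than $\max\{0,k|X|-l\}$ edges. Matúz stated that recognizing these graphs is NP-hard when $j$ belongs to the input, but the lemma used in that proof is false.

We give two elementary reductions from the clique problem. When $j$, $k$ and $l$ all belong to the input, a few lines suffice and the graph is left unchanged. A single edge count gives more: recognition is coNP-complete on simple graphs for every fixed $k\ge2$ and $l\ge0$, with only the graph and $j$ as input. The problem is polynomial if $k=1$ or if $j$ is fixed.

## 1 Introduction

The $(k,l)$-sparsity condition allows a vertex set $X$ to induce at most $\max\{0,k|X|-l\}$ edges. In three-dimensional rigidity, the relevant count $3|X|-6$ is imposed only on sets of at least three vertices. Exempting all sets of fewer than $j$ vertices leads to the $(j,k,l)$-sparse graphs of Matúz [1]. This note gives a simple proof of the hardness theorem stated for them in [1, Theorem 3.2].

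**Historical overview**

For $0\le l<2k$, ordinary $(k,l)$-sparsity can be tested in polynomial time by the pebble games of Lee and Streinu [2]. A lower bound on $|X|$ has been studied mainly in another setting, where one maximizes the number of induced edges per vertex over all sets of at least $j$ vertices. Khuller and Saha [3], and independently Goldstein and Langberg [4], proved that this problem is NP-hard.

**Previous work**

The reduction in [1] varies $j$ and $k$ and permits any $l>0$. Only one of its two directions is valid; see Section 2.3.

A correct proof for multigraphs, with $l=0$ and $k$ in the input, can be obtained from [3, 4]. Indeed, some set of at least $j$ vertices has density greater than $p/q$ exactly when the multigraph with $q$ copies of each edge is not $(j,p,0)$-sparse. This route has several steps. The proof in [4] adds a large clique to the graph, shows by exchanging vertices that an optimal set contains the whole clique, and then compares densities to determine the size of that set. Rashkovits [5, Section 3.6] gives a shorter version of these steps for bounded-degree instances.

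The construction closest to ours is due to Laekhanukit, Manurangsi and Trabelsi [6, Section 6]. They prove W[1]-hardness of the density problem using the disjoint union of a complete graph and a vertex–edge incidence graph. Their density threshold depends on the size of the clique sought, and their analysis also modifies an optimal set. Our second reduction uses the same two ingredients and the same kind of size threshold. Detecting a clique as $\binom K2$ edge-vertices with only $K$ neighbours in an incidence graph is an older idea, which appears in Stockmeyer's reduction for transversal matroids, reported in [7].

**Our results**

Theorem 2.1 is the statement of [1] with all three parameters in the input. Its proof needs no gadget. Theorem 2.2 gives hardness on simple graphs for every fixed $k\ge2$ and $l\ge0$. It therefore covers every prescribed $l$, as intended in [1], as well as the rigidity counts $(2,3)$ and $(3,6)$. We are not aware of an earlier proof for all these fixed pairs.

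The simplification is that one inequality handles all vertex sets at once. Neither proof chooses an optimal set, exchanges vertices or compares ratios. The two proofs are independent, and the only result they use is the NP-completeness of the clique problem.

After the definitions, Section 2 presents the reductions and a counterexample to the lemma of [1]. Section 3 shows that the remaining parameter choices are easy.

### 1.1 Definitions

Throughout, $j\ge1$, $k\ge1$ and $l\ge0$ are integers, and $i(X)$ is the number of edges induced by a vertex set $X$.

**Definition 1.1.** A vertex set $X$ is **violating** if $|X|\ge j$ and $i(X)>\max\{0,k|X|-l\}$. A multigraph with no violating set is **$(j,k,l)$-sparse**.

### 1.2 Problem statement

We consider three problems.

1. **Recognition:** Is a given multigraph $(j,k,l)$-sparse?
2. **Extraction:** Find an inclusion-wise maximal set of its edges that forms a $(j,k,l)$-sparse graph on the same vertex set.
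3. **Clique:** Given a simple graph $H$ on $n$ vertices and an integer $2\le K\le n$, does $H$ have $K$ pairwise adjacent vertices?

Clique is NP-complete [8]. Recognition lies in coNP, since a violating set certifies a negative answer. We prove that it is coNP-complete, and hence NP-hard under Turing reductions, which is the sense in which [1] uses the term.

## 2 Hardness of recognition

In this section, we first let all three parameters vary, and then fix $k$ and $l$.

### 2.1 The basic version

**Theorem 2.1.** *If $j$, $k$ and $l$ are part of the input, then Recognition is coNP-complete, even for simple graphs.*

*Proof.* Given an instance $(H,K)$ of Clique on $n$ vertices, keep the graph $H$ and set
$$j=K,\qquad k=n,\qquad l=nK-\binom K2+1.$$
A set $X$ of at least $K$ vertices is then allowed
$$\binom K2-1+n(|X|-K)$$
edges. A $K$-clique exceeds this bound. If there is no $K$-clique, then any $K$ vertices of $X$ induce at most $\binom K2-1$ edges, and each further vertex adds fewer than $n$, so the bound holds. Thus $H$ is $(j,k,l)$-sparse exactly when it has no $K$-clique. $\square$

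### 2.2 The version with fixed $k$ and $l$

**Theorem 2.2.** *Fix any $k\ge2$ and $l\ge0$. If $j$ is part of the input, then Recognition is coNP-complete, even for simple graphs.*

*Proof.* Let $H=(U,F)$ and $K$ form an instance of Clique. We may assume $K\ge l$, because smaller values of $K$ can be handled by enumeration.

Define a simple graph $G$ on the disjoint union $Q\cup Z\cup U\cup F$, where $|Q|=2k+1$ and $|Z|=K-l+1$. Make $Q$ complete, and give the other vertices the following edges, which they are said to *own*:

- each $z\in Z$ gets $k+1$ edges to $Q$;
- each $u\in U$ gets $k-1$ edges to $Q$;
- each $e=uv\in F$ gets $k$ edges: one to $u$, one to $v$, and $k-2$ to $Q$.

For each vertex, its distinct neighbours in $Q$ are chosen arbitrarily. Set
$$j=|Q|+|Z|+K+\binom K2 .$$
The construction takes polynomial time, so only the next lemma remains to be checked.

**Lemma 2.3.** *$G$ has a violating set if and only if $H$ has a $K$-clique.*

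*Proof.* Given a $K$-clique, let $X$ consist of $Q$, $Z$, and the vertices and edges of the clique. Then $|X|=j$. The set $Q$ induces $k|Q|>0$ edges, and $X$ induces every edge owned by one of its members. Hence
$$i(X)=k|X|+|Z|-K=k|X|-l+1,$$
and $X$ is violating.

Conversely, let $X$ be violating. Let $A$ consist of those $uv\in X\cap F$ with $u,v\in X$, and let $B$ be the rest of $X\cap(U\cup F)$. The complete graph on $Q$ is $2k$-regular, so $X\cap Q$ induces at most $k|X\cap Q|$ edges. Every other edge induced by $X$ has its owner in $X$. Of these edges, a vertex of $Z$ owns at most $k+1$, a vertex of $A$ at most $k$, and a vertex of $B$ at most $k-1$. Therefore
$$k|X|-l+1\;\le\; i(X)\;\le\; k|X|+|Z|-|B|,$$
which gives $|B|\le K$. Since $j\le|X|\le|Q|+|Z|+|A|+|B|$, we get $|A|\ge\binom K2$. The edges of $H$ in $A$ have all their ends in $B\cap U$. So the simple graph $H$ has at least $\binom K2$ edges on at most $K$ vertices, and these form a $K$-clique. $\square$

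This proves the theorem. $\square$

The complexity of Extraction is left open in [1, Section 3.1]. With $j$ in the input, the answer is immediate.

**Corollary 2.4.** *For every fixed $k\ge2$ and $l\ge0$, Extraction with $j$ in the input has no polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$.*

*Proof.* A maximal sparse edge set contains every edge exactly when the input graph is sparse. Apply Theorem 2.2. $\square$

### 2.3 An observation on the earlier reduction

Lemma 3.3 of [1] asserts that, for odd $K>1$ and any $l>0$, being $(K,\frac{K-1}2,l)$-sparse is equivalent to having no $K$-clique. Both halves of its proof establish that a sparse graph has no $K$-clique.

The converse fails for every such $K$ and $l$. Put $k=\frac{K-1}2$ and take the complete bipartite graph with $K-1$ vertices on each side. It has no triangle, hence no $K$-clique. However, its vertex set $V$ satisfies $|V|\ge K$ and
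$$i(V)=(K-1)^2=k|V|>\max\{0,k|V|-l\}.$$
The smallest example is the cycle of length four.

## 3 The polynomial cases

In this section, we show that Theorem 2.2 needs both $k\ge2$ and a variable $j$, unless $\mathrm P=\mathrm{NP}$. Nothing here is used in Section 2. Note that $X$ is violating exactly when
$$|X|\ge j,\qquad i(X)\ge1,\qquad k|X|-i(X)<l. \tag{1}$$

**Theorem 3.1.** *Recognition for multigraphs is solvable in polynomial time if (a) $k=1$, or (b) $j$ is fixed.*

*Proof.* (a) Adding a vertex adjacent to $X$ preserves (1). So if there is a violating set, then there is one that is a union of connected components. For such a set, (1) is preserved by adding a component that is not a tree, since that component has at least as many edges as vertices. It is also preserved by replacing a tree component with an unused tree component that is at least as large. It therefore suffices to test, for each $t\ge0$, the union of all non-tree components and the $t$ largest tree components.

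(b) We use the enumeration described in [6, Section 1.1] for the density problem. Every violating set contains a set $S$ with $j\le|S|\le j+1$ and $i(S)\ge1$. There are polynomially many such sets $S$. For each one, minimize $k|X|-i(X)$ over $X\supseteq S$. This function is submodular, and an integer-valued submodular function with polynomial-time computable values can be minimized in polynomial time [9]. By (1), a violating set exists exactly when one of these minima is less than $l$. $\square$

## 4 Open questions

The graphs built in Section 2.2 are non-planar and have unbounded degree. Our argument does not determine for which fixed pairs $(k,l)$ Recognition remains hard on planar graphs, or under a prescribed degree bound. The pair $(2,3)$ is a natural first case because of its role in rigidity.
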